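# Finding the Unique Sharp Local Minimum: Complete Dictionary Learning in Polynomial Time without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wu and Yu proved that a complete reference dictionary $D^*$ is the only possible sharp local minimum of the expected $\ell_1$ objective, under assumptions on the coefficients that involve no independence. Whether $D^*$ can be found efficiently in this generality was left open. We show that it can, under quantitative forms of their assumptions. Suppose that their regularity assumption holds with a dimension-free constant, that each nonzero coefficient has bounded Fisher information given the others, and that the marginals have exponential tails and no excess mass near zero. Then $D^*$ can be recovered exactly from polynomially many signals in polynomial time. Subject to these conditions, the support and the values may both be arbitrarily dependent, the values may be non-negative, and the fraction of zeros may be any positive constant. The dictionary only has to be invertible.

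**Keywords:** dictionary learning, sharp local minimum, dependent coefficients, exact recovery, sum of squares

## 1 Introduction

In complete dictionary learning we observe independent copies of
$$x=D^*\alpha ,$$
where $D^*\in\mathbb R^{K\times K}$ is invertible and the random vector $\alpha$ has some zero entries. The goal is to recover the columns of $D^*$, called atoms. In applications the entries of $\alpha$ are seldom independent. Features occur in groups, their intensities move together, and they are often non-negative.

Identifiability theory accommodates such dependence. Building on the local analyses of Gribonval and Schnass (2010) and Wu and Yu (2018), Wang, Wu and Yu (2019) studied the objective $\mathbb E\|D^{-1}x\|_1$ over dictionaries with unit columns. Their two assumptions say that the signals that omit an atom span a hyperplane robustly, and that nonzero coefficients do not cancel. They proved that no dictionary other than $D^*$ can be a sharp local minimum. They then asked how to find this minimum, and proposed a descent method without a recovery guarantee. Hu and Huang (2023) and Xu et al. (2024) later proved global identifiability for dependent coefficients through a volume criterion and an $\ell_0$ criterion. Both results concern global solutions of non-convex problems.

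Algorithms with guarantees need much more randomness. Spielman et al. (2012) and Sun et al. (2017) use i.i.d. coefficients, and Novikov and White (2023) use a random dictionary with random supports and signs. Awasthi and Vijayaraghavan (2018) allow many samples to have arbitrary supports, but need independent symmetric values and, for full recovery, some random supports. The sum-of-squares methods of Barak et al. (2015) and Ma et al. (2016) permit dependence, provided that non-square moments vanish and distinct coefficients are rarely large together.

One can also look for the hyperplanes $\{\alpha_k=0\}$ one at a time. Finding a hyperplane that contains a constant fraction of a point set is hard in general under the small set expansion hypothesis (Hardt and Moitra, 2013). List-decoding algorithms succeed when the points on the hyperplane are certifiably anti-concentrated (Karmalkar et al., 2019; Raghavendra and Yau, 2020; Bakshi and Kothari, 2021). Beyond rotationally invariant laws and their affine images, the certificates of Bakshi et al. (2024) take quasi-polynomial time and need approximate independence. In our problem the required anti-concentration fails, because the other hyperplanes also carry large mass.

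We prove that quantitative forms of the assumptions of Wang et al. (2019), together with conditions on the one-dimensional marginals, suffice for exact recovery in polynomial time. To our knowledge, this is the first such guarantee that assumes no independence, symmetry or weak dependence for either the support or the values.

The proof has two main new ingredients. First, smoothness of each coefficient *given all the others* certifies, at constant sum-of-squares degree, that a well-spread family of heavy hyperplanes must reproduce true zero patterns. Second, the same smoothness turns a classifier for one zero pattern, with small constant error, into the exact hyperplane. We borrow polynomial approximations of the event $\{\langle u,x\rangle=0\}$ from the list-decoding literature, Gaussian reweighting from Barak et al. (2015) and Ma et al. (2016), and the logarithmic penalty from Candès et al. (2008).

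Section 2 gives the assumptions, Section 3 the main results and Section 4 the algorithm. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Preliminaries

Throughout, $K\ge2$, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $\xi_j=\mathbf 1(\alpha_j\ne0)$ and $\partial_j=\partial/\partial\alpha_j$. A *test function* is a continuously differentiable function that, together with its gradient, has polynomial growth. Recovery of $D^*$ means recovery up to the order and scale of its columns.

Running time counts operations on real numbers, with Gaussian sampling, eigendecompositions and elementary functions as primitives. Convex programs are solved approximately by the ellipsoid method (Grötschel et al., 1988).

### 2.1 Assumptions and models

The assumptions have two parameters, known to the algorithm. The number $p\in(0,1]$ is the order of the probability that a coefficient is nonzero, and $L\ge1$ is a constant. When these probabilities are bounded below, one may take $p=1$. The letters $c,C$ denote positive constants depending only on $L$.

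**Assumption A (regularity).** For every $k$ and every unit vector $a$ with $a_k=0$,
$$\mathbb E\,|\langle a,\alpha\rangle|^i\,\mathbf 1(\alpha_k=0)\ge p/L,\qquad i=1,2 .$$

The case $i=1$ is exactly Assumption I of Wang et al. (2019), with regularity constant $p/L$. When $p=1$, it implies the case $i=2$ with $L^2$ in place of $L$.

**Assumption B (conditional smoothness).** For every $j$ and every test function $f$,
$$\big(\mathbb E\,\alpha_j\partial_jf(\alpha)\big)^2\le Lp\;\mathbb E\,\xi_jf(\alpha)^2 .$$

Suppose that, given $\alpha_j\neq0$ and all the other coefficients, $\alpha_j$ has a density $\rho$ that is smooth away from zero. Integration by parts gives Assumption B whenever
$$\mathbb E\,\xi_j\big(1+\alpha_j\rho'(\alpha_j)/\rho(\alpha_j)\big)^2\le Lp.$$
This is a bound on the average conditional Fisher information for the scale of one coefficient. It allows a jump at zero, as in the half-normal and exponential laws.

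**Assumption C (marginals).** For every $j$ and $t>0$,
$$\mathbb E\,\xi_je^{|\alpha_j|/L}\le Lp,\qquad \mathbb P(0<|\alpha_j|\le t)\le Lpt .$$

Assumption II of Wang et al. (2019) requires, for each fixed $a$, that almost surely $\langle a,\alpha\rangle$ vanishes only when every $a_j\alpha_j$ does. Our assumptions make this quantitative.

**Proposition 1.** Under Assumptions B and C, if $a_j\ne0$, $y_0\in\mathbb R$ and $t>0$, then
$$\mathbb P\big(\alpha_j\ne0,\ |\langle a,\alpha\rangle-y_0|\le t\big)\le Cp\,(t/|a_j|)^{1/3}.$$
In particular, Assumption II holds.

In the models of Wang et al. (2019), $\alpha_j=\xi_jz_j$, where $z$ has a density and is independent of $\xi$. In the *Bernoulli type model* the $\xi_j$ are independent with means $p_j$. In the *exact sparse model* the support is a uniformly random set of size $s$. We also consider arbitrary support distributions with
$$\mathbb P(\alpha_j\ne0,\ \alpha_k=0)\ge p/L_0\qquad\text{for all }j\ne k. \tag{1}$$

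**Proposition 2.** In each of the following cases, Assumptions A–C hold with $L$ depending only on $L_0$.

(a) The vector $z$ satisfies B and C with parameters $(1,L_0)$. The model is either Bernoulli type with $p\le p_j\le\min(L_0p,1-1/L_0)$, or exact sparse with $p=s/K$ and $1\le s\le(1-1/L_0)(K-1)$.

(b) Condition (1) holds and $\mathbb E\xi_je^{|\alpha_j|/L_0}\le L_0p$ for all $j$. Given the support $S$, the vector $\alpha_S$ has a density $e^{-V_S}$, where $V_S$ is twice continuously differentiable and $\|\nabla^2V_S\|\le L_0$.

(c) Condition (1) holds and $\alpha_j=\zeta_jg_j$. Here $\zeta$ is any random vector with $|\zeta_j|\in\{0\}\cup[1/L_0,L_0]$ and $\mathbb P(\zeta_j\neq0)\le L_0p$. The gains $g_j$ are nonzero, are independent of each other and of $\zeta$, and satisfy B and C with parameters $(1,L_0)$.

**Remarks:** In (b), $V_S$ need not be convex and may depend on $S$ in any way. Some condition like (1) is necessary. If $\alpha_j$ vanishes whenever $\alpha_k$ does, then replacing $\alpha_k$ by $\alpha_k+\alpha_j$ represents the same signals, with the same supports, in a different dictionary.

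## 3 Main Theoretical Results

**Theorem 1 (Global recovery).** For every $L$ there are a constant $C_L$ and a randomized algorithm with the following property. Let $D^*$ be any invertible $K\times K$ matrix, and let $\alpha$ satisfy Assumptions A–C. Using at most $(K/p)^{C_L}$ signals and operations, the algorithm recovers $D^*$ exactly with probability at least $0.99$. Almost surely, it either recovers $D^*$ or reports failure.

**Remarks:** The bound does not involve the coherence or the condition number of $D^*$. The correlation matrix of $\alpha$ may have eigenvalues of order $K$, as happens with common latent factors. The reference dictionary need not be a global, or even a local, minimum of the $\ell_1$ objective.

Following Wang et al. (2019), a dictionary $D^*$ with unit columns is a *sharp local minimum with sharpness $\epsilon$* if
$$\mathbb E\|D^{-1}x\|_1-\mathbb E\|\alpha\|_1\ge\epsilon\|D-D^*\|_F+o(\|D-D^*\|_F)$$
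as $D\to D^*$ through dictionaries with unit columns. This local property implies Assumption A, and so implies global tractability.

**Corollary 1 (Sharp local minima can be found).** Suppose that Assumptions B and C hold with $p=1$. If $D^*$ has coherence at most $\mu<1$ and is a sharp local minimum with sharpness $\epsilon>0$, then it can be recovered exactly with $K^{C(L,\epsilon,\mu)}$ signals and operations.

**Corollary 2.** For fixed $L_0$ and $p\ge1/K$, every invertible dictionary can be recovered exactly in time polynomial in $K$ under each model of Proposition 2.

## 4 Algorithms for testing and recovering the reference dictionary

We find the rows of $(D^*)^{-1}$ one at a time. Write
$$\mathsf E=p^{-1}\mathbb E,\qquad \|f\|_{\mathsf E}=(\mathsf Ef^2)^{1/2},\qquad \pi_j=\mathsf E\xi_j.$$
Let $\widehat{\mathsf E}$ be $p^{-1}$ times an average over fresh signals. The word "poly" denotes a quantity at most $(K/p)^{C'}$, where $C'$ depends only on $L$.

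We use four small constants
$$1\gg\kappa\gg\theta\gg\beta\gg\varepsilon ,$$
each chosen sufficiently small in terms of $L$ and its predecessors. The constants $c,C$ never depend on these four.

### 4.1 Whitening and testing a row

After a linear transformation of the signals, we write
$$x=\sum_j\alpha_jd_j,\qquad \alpha_j=\langle w_j,x\rangle,\qquad a_j(u)=\langle u,d_j\rangle .$$
Thus $\langle u,x\rangle=\sum_ja_j(u)\alpha_j$. We call the $w_j$ the *rows*.

**Proposition 3.** There is $\gamma\geq c$ such that
$$\pi_j\le L,\qquad \mathsf E\,\xi_j(1-\xi_k)\ge\gamma\quad(j\ne k). \tag{2}$$
With probability $0.999$, a linear transformation computed from poly signals gives
$$\|w_j\|\le1,\qquad \mathsf E\,xx^T\preceq CI,\qquad \sum_ja_j(u)^2\le C\|u\|^2 . \tag{3}$$

We assume (3) from now on. Put $n_0=\lceil200K/(p\gamma)\rceil$. To *test* a vector $w\ne0$, draw $n_0$ signals, and accept if those lying in $w^\perp$ span $w^\perp$. This is the spanning criterion behind the uniqueness theorem of Wang et al. (2019).

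**Proposition 4.** A nonzero multiple of a row is accepted with probability at least $0.99$. Any other vector is almost surely rejected.

### 4.2 Finding an approximate zero pattern

Let $J$ index the rows not yet found, and let $r=|J|$. The orthogonal complement of the rows already found is $V=\operatorname{span}\{d_j:j\in J\}$. The algorithm therefore knows the orthogonal projection $P$ onto $V$.

Lemma 1 in the Appendix gives a polynomial $\psi$, depending only on $L$ and $\varepsilon$, such that $\psi'$ is a square and
$$\psi(0)=0,\quad\psi'(0)=1,\quad \mathsf E\psi(\alpha_j)^2\le\varepsilon^2,\quad\mathsf E\,\xi_j\psi'(\alpha_j)^2\le\varepsilon^2. \tag{4}$$
Set $b_u(x)=\psi'(\langle u,x\rangle)$. For $u=w_j$, this approximates $\mathbf 1(\alpha_j=0)$.

A *pseudo-expectation* is a linear functional $\tilde E$ on polynomials in $u\in\mathbb R^K$ of degree at most $4\deg\psi+8$ such that $\tilde Eq^2\ge0$ and $\tilde E(1-\|u\|^2)q^2\ge0$ whenever the degree permits. We do not require $\tilde E1=1$. It *satisfies* $f\le g$ if $\tilde E(g-f)q^2\ge0$ for all $q$ of degree at most two. These are semidefinite constraints of polynomial size.

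**Algorithm 1.** Let $m=\lceil L/\theta\rceil+1$.

1. Draw poly signals. Consider pseudo-expectations $\tilde E_1,\dots,\tilde E_m$ with $\sum_\ell\tilde E_\ell1=1$, where $\tilde E_\ell$ satisfies
$$\widehat{\mathsf E}\,\psi(\langle u,x\rangle)^2\le2\varepsilon^2,\qquad\widehat{\mathsf E}(1-b_u)^2\le\theta\ell .$$
Among them, maximize to within $\log2$ the concave function
$$\log\det{}_V\Big(r\sum_\ell e^{-\ell}\tilde E_\ell[Puu^TP]\Big).$$
2. Put $\tilde E=\sum_\ell\tilde E_\ell$, $S=r\tilde E[Puu^TP]$, $T=(I+S)^{-1/2}P$ and $\tilde u=Tu$. Choose $\ell^*\in\{1,\dots,m\}$ uniformly, and put $\mathcal E=r\sum_{\ell\le\ell^*}\tilde E_\ell$.
3. Draw $g\sim N(0,I)$. Let $v$ be a top unit eigenvector of $\mathcal E[\langle g,\tilde u\rangle^2\tilde u\tilde u^T]$. With $q=\langle g,\tilde u\rangle\langle v,\tilde u\rangle$, define $\mathcal Rf=\mathcal E[q^2f]/\mathcal E[q^2]$.
4. Let $v'$ be a top unit eigenvector of $\mathcal R[\tilde u\tilde u^T]$, with a random sign. Output
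$$\chi(x)=\mathbf 1\big(\mathcal R\,b_u(x)>1/2\big),\qquad\nu=Tv'.$$

The level $\ell$ measures how often $\langle u,x\rangle$ is nonzero. The determinant forces the candidates to spread over $V$, and the weights $e^{-\ell}$ favor the sparsest ones.

**Proposition 5.** There is $c_0\ge c$ such that, with probability at least $1/\mathrm{poly}$, the output has the following properties for some $k\in J$:
$$\mathsf E|\chi(x)-(1-\xi_k)|\le C\theta,\qquad\|\nu\|\le1,\qquad\langle\nu,w_k\rangle\ge2c_0, \tag{5}$$
and, for all $\|y\|\le1$,
$$\big|\langle\nu,y\rangle-a_k(y)\langle\nu,w_k\rangle\big|\le C\kappa+\frac2\kappa\Big(\sum_{i\ne k}a_i(y)^2\Big)^{1/2}. \tag{6}$$

### 4.3 Recovering a row exactly

The classifier $\chi$ does not locate $w_k$ directly, because a latent factor may nearly vanish whenever $\alpha_k$ does. The vector $\nu$ keeps the search away from such directions. We also replace $\chi$ by a smooth weight, so that Assumption B controls the misclassified signals.

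**Algorithm 2.** Put $\eta=\theta^{1/6}$ and $\phi(y)=\frac12\log(\delta^2+y^2)$, where $\delta=c/K^3$ for a small $c$. Each step uses fresh signals.

1. Compute $Q\succeq0$ that minimizes, to within $\eta^6$, the convex function
$$\Gamma(Q)=\mathsf E\big[(1-\chi)e^{-x^TQx}+\chi\,x^TQx\big]+\eta^3\operatorname{tr}Q,$$
by minimizing its empirical version. Put $\omega(x)=e^{-x^TQx}$.
2. Let $\Phi(v)=\widehat{\mathsf E}\,\omega(x)\phi(\langle v,x\rangle)$ and
$$\mathcal C=\big\{v:\ \|v\|\le1,\ \langle\nu,v\rangle\ge c_0,\ \widehat{\mathsf E}\,\chi|\langle v,x\rangle|\le\eta\big\}.$$
By conditional gradient descent, find $v\in\mathcal C$ with $\langle\nabla\Phi(v),v-v'\rangle\le\eta$ for all $v'\in\mathcal C$.
3. Draw $n_0$ signals. If those with $|\langle v,x\rangle|\le\delta$ span a hyperplane, output its normal vector.

**Proposition 6.** If (5) and (6) hold, then with probability at least $0.9$ Algorithm 2 outputs a nonzero multiple of $w_k$, using poly signals and operations.

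The full procedure repeats Algorithm 1, Algorithm 2 and the test until it has $K$ different rows.

## 5 Conclusions and future work

In quantitative form, the conditions that make the reference dictionary the only possible sharp local minimum also make it recoverable in polynomial time. The result is not a practical method: the exponent $C_L$ is very large, and we have not tried to optimize it. The theorem assumes noiseless signals, exponential tails and activation probabilities of a common order. Removing these restrictions, and treating overcomplete dictionaries under equally general dependence, are left for future work.

## Appendix: Proofs

In normalized form, Assumption B reads $|\mathsf E\alpha_j\partial_jf|\le\sqrt L\,\|\xi_jf\|_{\mathsf E}$. Assumption C bounds $\mathsf E|\alpha_j|^i$ by a constant for each fixed $i\geq1$.

### A.1 Proofs of Propositions 1–4

**Proof of Proposition 1.** Put $y=\langle a,\alpha\rangle-y_0$. Take a smooth nondecreasing $\Psi$ with bounded derivative, $|\Psi|\le2t$, and $\Psi'=1$ on $[-t,t]$. Assumption B for $f=\alpha_j\Psi(y)$ gives
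$$\big|\mathsf E\alpha_j\Psi(y)+a_j\mathsf E\alpha_j^2\Psi'(y)\big|\le Ct .$$
Hence $\mathsf E\alpha_j^2\mathbf 1(|y|\le t)\le Ct/|a_j|$. Splitting at $|\alpha_j|=s$ gives
$$\mathsf E\xi_j\mathbf 1(|y|\le t)\le Ls+Ct/(|a_j|s^2).$$
Choose $s=(t/|a_j|)^{1/3}$. ∎

**Proof of Proposition 2.** Here constants depend on $L_0$, and $a$ is a unit vector with $a_k=0$. Suppose the coordinates of $\alpha$ are independent given $\mathcal F$, and let $\alpha'$ be a conditionally independent copy. Symmetrization and the inequalities of Khintchine and Jensen give
$$\mathbb E\big[|\langle a,\alpha\rangle|^i\mid\mathcal F\big]\ge c\sum_ja_j^2\,\mathbb E\big[|\alpha_j-\alpha_j'|^i\mid\mathcal F\big],\qquad i=1,2. \tag{7}$$

(a) Assumption C is immediate, and $\mathbb E|z_j|\ge c$. For B, apply the hypothesis on $z$ to the function $z\mapsto\mathbb E[f(\alpha)\mid z,\xi_j=1]$ and use Jensen's inequality. In the Bernoulli type model, A follows from (7) with $\mathcal F=\sigma(z,\xi_k)$.

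In the exact sparse model, condition on $z$ and on $\xi_k=0$, an event of probability at least $c$. Put $b=(a_jz_j)_{j\ne k}$, let $\bar b$ be its average, and put $b^\circ=b-\bar b\mathbf 1$. Take a random maximal matching of these indices. Given the matching and the number of active indices in each pair, $\langle a,\alpha\rangle$ is a constant plus a Rademacher sum. Its variance is $X=\frac14\sum(b_j-b_{j'})^2$, summed over pairs with exactly one active index.

We have $X\le\|b^\circ\|^2$ and $\mathbb EX\ge cp\|b^\circ\|^2$, so $\mathbb E|\langle a,\alpha\rangle|^i\ge cp\|b^\circ\|^i$. Jensen's inequality also gives the lower bound $|s\bar b|^i\ge p(\sqrt K|\bar b|)^i$. Together these give $cp\|b\|^i$. Averaging over $z$ proves A.

(b) Condition on $S$. For a unit vector $e\in\mathbb R^S$, integration by parts gives
$$\mathbb E\langle\nabla V_S,e\rangle^2=\mathbb E\,e^T\nabla^2V_Se\le L_0.$$
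With $\Psi$ as above,
$$\mathbb P(|\langle e,\alpha_S\rangle|\le t)\le\mathbb E\,\Psi(\langle e,\alpha_S\rangle)\langle\nabla V_S,e\rangle\le2t\sqrt{L_0}.$$
This proves C. It also gives $\mathbb E[|\langle a,\alpha\rangle|^i\mid S]\ge c\|a_S\|^2$, so (1) implies A. For $j\in S$, put $\sigma=\alpha_j\partial_jV_S-1$. Conditionally, $\mathbb E\alpha_j\partial_jf=\mathbb E\sigma f$ and $\mathbb E\sigma^2=1+\mathbb E\alpha_j^2\partial_j^2V_S$. Averaging over $S$ and applying Cauchy–Schwarz gives B.

(c) Assumption C is immediate. For B, condition on everything except $g_j$ and then use Cauchy–Schwarz. Proposition 1 applied to $g_j$ gives $\mathbb E|g_j-g_j'|\ge c$. Thus (1) and (7), with $\mathcal F=\sigma(\zeta)$, imply A. ∎

**Proof of Proposition 3.** Assumption C gives $\pi_j\le L$. Assumption A with $a=e_j$ gives $L^{-2}\le\mathsf E\alpha_j^2\cdot\mathsf E\xi_j(1-\xi_k)$, which proves (2).

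For any $a$, apply Assumption A at the index where $|a_k|$ is smallest. This shows that $\mathsf E\alpha\alpha^T\succeq I/(2L)$. By Chebyshev's inequality, poly signals give $\|\widehat{\mathsf E}\alpha\alpha^T-\mathsf E\alpha\alpha^T\|\le1/(4L)$ with probability $0.999$.

Replace $x$ by $C_0(\widehat{\mathsf E}xx^T)^{-1/2}x$. Then $\frac12C_0^2I\preceq\mathsf Exx^T\preceq2C_0^2I$. Since $\mathsf E\langle w_j,x\rangle^2=\mathsf E\alpha_j^2$ is bounded, a large constant $C_0$ gives $\|w_j\|\le1$. Finally, $\sum_ja_j(u)^2\le2L\,\mathsf E\langle u,x\rangle^2$. ∎

**Proof of Proposition 4.** If $a_i(w)$ and $a_j(w)$ are nonzero for some $i\neq j$, then by Proposition 1 almost every signal in $w^\perp$ has $\alpha_i=\alpha_j=0$. Such signals span at most $K-2$ dimensions.

For acceptance we prove a more general fact, used again below:

(∗) *If an event $\mathcal A\subseteq\{\alpha_k=0\}$ has $\mathsf E\xi_j\mathbf 1_{\mathcal A}\ge\gamma/2$ for all $j\ne k$, then, among $n_0$ signals, those in $\mathcal A$ span $w_k^\perp$ with probability at least $0.99$.*

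While their span is a proper subspace of $w_k^\perp$, it is orthogonal to some $u$ with $a_j(u)\ne0$ for some $j\ne k$. With probability at least $p\gamma/2$, the next signal lies in $\mathcal A$ and has $\alpha_j\ne0$. By Proposition 1 it then almost surely enlarges the span. The expected number of signals needed is at most $2K/(p\gamma)$, and Markov's inequality applies. ∎

### A.2 Proof of Proposition 5

**Lemma 1.** There is a polynomial $\psi$, depending only on $L$ and $\varepsilon$, that satisfies (4) and whose derivative is a square.

*Proof.* We use Bernstein's weighted approximation theorem (see Lubinsky, 2007): for a continuous compactly supported $f$ and any $b,\tau>0$, there is a polynomial $\sigma$ with $|\sigma(t)-f(t)|\le\tau e^{b|t|}$ on $\mathbb R$.

Take $f(t)=(1-|t|/\tau)_+$ and $b=1/(8L)$. Shift $\sigma$ by at most $\tau$ so that $\sigma(0)=1$, and put $\psi(t)=\int_0^t\sigma^2$. Then
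$$\psi'(t)\le2\cdot\mathbf 1(|t|\le\tau)+8\tau^2e^{|t|/(4L)},\qquad|\psi(t)|\le C\tau e^{|t|/(4L)}.$$
By Assumption C, both expectations in (4) are at most $C\tau$. Take $\tau$ small. ∎

**Conventions.** Pseudo-expectations obey the Cauchy–Schwarz inequality. Nonnegative quadratic forms, averages of squares, and the differences $\|f\|^2\|g\|^2-\langle f,g\rangle^2$ are sums of squares. In this subsection $a=(a_j(u))_{j\in J}$, and all sums over coordinates run over $J$. By (3), the inequality $\|a\|^2\le C$ may be multiplied by any sum of squares under a pseudo-expectation. All products below are within the degree bound.

**The program.** By Chebyshev's inequality, with probability $0.9$ each of the two empirical polynomials in step 1 differs from its population version by a polynomial whose coefficients have absolute sum at most $\varepsilon^2/2$. We condition on this event.

Put $\ell_j=\lceil\pi_j/\theta\rceil+1\le m$. By (4), $\mathsf E(1-b_{w_j})^2\le\pi_j+\varepsilon^2$. Hence placing mass $1/r$ at $w_j$ on level $\ell_j$, for each $j\in J$, is feasible. The feasible set is bounded. Mixing in, on every level, a little of the uniform law on a small ball around $0$ gives an interior point with margin $2^{-\mathrm{poly}}$. So step 1 takes polynomial time.

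For a monomial $z$ we have $2(1\pm z)=(1\pm z)^2+(1-z^2)$, and $1-z^2$ telescopes into a sum of squares times factors $1-u_i^2$. Thus every pseudo-expectation satisfies $-1\le z\le1$ when $\deg z\le2\deg\psi$. It follows that $\tilde E_\ell$ satisfies the population constraints
$$\mathsf E\psi(\langle u,x\rangle)^2\le3\varepsilon^2,\qquad\mathsf E(1-b_u)^2\le\theta(\ell+1)\le C. \tag{8}$$

Define $B_j(u)=\mathsf E\,\xi_jb_u$, which is a sum of squares. For a $\{0,1\}$-valued random variable $\zeta$,
$$\mathsf E(1-b_u-\zeta)^2=\mathsf E(1-b_u)^2-\mathsf E\zeta+2\mathsf E\zeta b_u .$$
Take $\zeta=\xi_j$, and then $\zeta=\max(\xi_i,\xi_j)$ for $i\ne j$. By (2) and (8), $\tilde E_\ell$ satisfies
$$0\le\mathsf E(1-b_u-\xi_j)^2\le\theta(\ell-\ell_j+3)+2B_j, \tag{9}$$
$$\gamma\le\theta(\ell-\ell_j+3)+2B_i+2B_j . \tag{10}$$
It also satisfies $B_j\le\frac32\pi_j+\frac12\mathsf E(1-b_u)^2\le C$.

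The next lemma is the main step. Outside a small subspace, a candidate that involves coefficient $j$ can vanish only where $\alpha_j$ does.

**Lemma 2.** There is an orthogonal projection $R$ on $\mathbb R^J$, of rank at most $\beta^2r$, such that $a'=(I-R)a$ obeys
$$\sum_j\tilde E\big[a_j'^2B_j\big]\le C\beta .$$

*Proof.* Let $n(\lambda)$ count the eigenvalues of $r\tilde Eaa^T$ that exceed $\lambda$. Since $\int_0^\infty n(\lambda)\,d\lambda\le Cr$, some $\lambda\in[1,e^{C/\beta^2}]$ has $\lambda n(\lambda)\le\beta^2r$. Let $R$ project onto the corresponding eigenvectors. Then
$$\tilde Ea'a'^T\preceq(\lambda/r)I,\qquad(\lambda/r)\operatorname{tr}R\le\beta^2. \tag{11}$$

Put $\vartheta_j=\alpha_j^2/(\beta^4+\alpha_j^2)$. Apply Assumption B to $f\alpha_j/(\beta^4+\alpha_j^2)$. The function $t/(\beta^4+t^2)$, and $t$ times its derivative, are bounded by $\beta^{-2}$. The product rule therefore gives
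$$|\mathsf E\vartheta_j\partial_jf|\le C\beta^{-2}\|f\|_{\mathsf E}. \tag{12}$$

Consider the polynomial vector field $F(\alpha)=\tilde E[a'\psi(\langle u,x\rangle)]$. It has $\partial_jF_j=\tilde E[a_j'a_jb_u]$. By Cauchy–Schwarz and (11),
$$\|F\|^2\le(\lambda/r)\,\tilde E\psi(\langle u,x\rangle)^2.$$
Hence (8) gives $\sum_j\|F_j\|_{\mathsf E}\le\sqrt{3\lambda}\,\varepsilon$. Summing (12) over $j$, and using the choice of $\varepsilon$,
$$\sum_j\tilde E\big[a_j'a_j\,\mathsf E\vartheta_jb_u\big]\le C\beta^{-2}\sqrt\lambda\,\varepsilon\le\beta . \tag{13}$$

Next we replace $a_j$ by $a_j'$. For $y\in\mathbb R^J$, put
$$H(y)=\sum_jy_ja_j'(Ra)_j=\langle R\operatorname{diag}(y)a',a\rangle.$$
By (11),
$$\tilde EH(y)^2\le C\tilde E\|R\operatorname{diag}(y)a'\|^2\le C\frac\lambda r\sum_jR_{jj}y_j^2 .$$
The replacement changes the left side of (13) by
$$\tilde E\,\mathsf E\,b_uH(\vartheta)=\tilde EH(\mathsf E\vartheta)-\tilde E\,\mathsf E(1-b_u)H(\vartheta).$$
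Both $\mathsf E\vartheta_j$ and $\mathsf E\vartheta_j^2$ are at most $L$. So Cauchy–Schwarz, (8) and (11) bound each term by $C\beta$ in absolute value.

Finally we replace $\vartheta_j$ by $\xi_j$. The difference $\rho_j=\xi_j-\vartheta_j$ lies in $[0,1]$, and $\mathsf E\rho_j\le C\beta^2$ by Assumption C. Thus $\tilde E$ satisfies
$$\mathsf E\rho_jb_u\le\mathsf E\rho_j+\beta\,\mathsf E(1-b_u)^2+\beta^{-1}\mathsf E\rho_j^2\le C\beta .$$
Multiply by $a_j'^2$ and sum over $j$. ∎

We now isolate the directions that behave like latent factors. On $V$, the matrix $G=\sum_jd_jd_j^T$ has inverse $\sum_jPw_jw_j^TP$, whose trace is at most $r$. So the eigenvectors of $G$ in $V$ with eigenvalue below $\kappa^2$ span a space $V_0$ of dimension at most $\kappa^2r$. Let $\Pi$ be the orthogonal projection onto
$$V_0+\{y\in V:a(y)\in\operatorname{range}R\}.$$
Then
$$\operatorname{rank}\Pi\le2\kappa^2r,\qquad\|(P-\Pi)y\|\le\kappa^{-1}\|(I-R)a(y)\|\quad\text{for all }y. \tag{14}$$
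For the second claim, let $y'\in V$ have $a(y')=(I-R)a(y)$. Then $(P-\Pi)y=(P-\Pi)y'$, whose norm is at most $\operatorname{dist}(y',V_0)\le\kappa^{-1}\|a(y')\|$.

Let $N$ be a sufficiently large integer depending only on $L$. Put
$$\tilde E^j=\sum_{\ell\le\ell_j+N}\tilde E_\ell,\qquad U_j=\sum_{i\ne j}a_i'^2 .$$

**Lemma 3.** Some $k\in J$ satisfies
$$r\tilde Ea_k'^2\le C,\qquad r\tilde E^ka_k'^4\ge c,$$
$$r\tilde E^k\big[a_k'^2(B_k+U_k)\big]\le C\beta,\qquad r\tilde E\big[a_k'^2\|\Pi T\tilde u\|^2\big]\le C\kappa^2 .$$

*Proof.* Let $A=r\sum_\ell e^{-\ell}\tilde E_\ell aa^T$ and $\Delta=\operatorname{diag}(e^{\ell_j/2})$. The objective in step 1 is $\log\det A$ plus a constant, and the true rows give $A=\Delta^{-2}$. Hence $\det(\Delta A\Delta)\ge1/2$.

Put $X=\Delta(I-R)A(I-R)\Delta$ and $Y=\Delta RAR\Delta$, so that $\Delta A\Delta\preceq2(X+Y)$. The matrix $Y$ has rank at most $\beta^2r$ and trace at most $Ce^mr$. For small $\beta$,
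$$\det(I+100Y)\le(1+Ce^m/\beta^2)^{\beta^2r}\le2^r .$$
By Hadamard's inequality,
$$\tfrac12\le2^r\det(X+I/100)\det(I+100Y)\le4^r\prod_j(X_{jj}+1/100).$$
The inequality of arithmetic and geometric means then gives
$$\frac1r\sum_j\sqrt{X_{jj}}\ge8^{-1/2}-\frac1{10}\ge\frac14. \tag{15}$$

We have $X_{jj}=r\sum_\ell e^{\ell_j-\ell}\tilde E_\ell a_j'^2$. On levels $\ell\le\ell_j-4$, (9) gives $\theta\le2B_j$. Therefore
$$X_{jj}\le e^3r\tilde E^ja_j'^2+e^{-N}r\tilde Ea_j'^2+2\theta^{-1}e^mr\tilde E[a_j'^2B_j].$$
By Lemma 2, the last two terms have average at most $Ce^{-N}+Ce^m\beta/\theta\le1/64$. So (15) implies
$$\frac1r\sum_j\big(r\tilde E^ja_j'^2\big)^{1/2}\ge c.$$
Let $J^*=\{j:r\tilde Ea_j'^2\le C_1\}$. The other indices contribute at most $C/\sqrt{C_1}$ to this average. For a large constant $C_1$, Cauchy–Schwarz yields
$$\sum_{j\in J^*}\tilde E^ja_j'^2\ge c. \tag{16}$$

On levels $\ell\le\ell_j+N$, (10) gives $\gamma/4\le B_i+B_j$ for $i\neq j$. Multiplying by $a_i'^2a_j'^2$ and using Lemma 2,
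$$\sum_j\tilde E^j[a_j'^2U_j]\le\frac8\gamma\sum_j\tilde E\big[\|a'\|^2a_j'^2B_j\big]\le C\beta. \tag{17}$$
Let $W_\ell$ be the sum of $a_j'^2$ over those $j\in J^*$ with $\ell\le\ell_j+N$. By (16), $\sum_\ell\tilde E_\ell W_\ell\ge c$, and so $\sum_\ell\tilde E_\ell W_\ell^2\ge c^2$. The off-diagonal terms are bounded by (17). Hence
$$\sum_{j\in J^*}\tilde E^ja_j'^4\ge c.$$
Each term is at most $C/r$, so at least $cr$ indices satisfy the first two claims.

The left side of the third claim has average at most $C\beta$ over $J$, by Lemma 2 and (17). Since $r\tilde E\tilde u\tilde u^T\preceq I$ and $\|T\|\le1$, the left side of the fourth has average at most
$$C\tilde E\|\Pi T\tilde u\|^2\le C\operatorname{rank}(\Pi)/r\le C\kappa^2.$$
Markov's inequality leaves an index satisfying all four claims. ∎

Fix this $k$. With probability $1/m$, step 2 chooses $\mathcal E=r\tilde E^k$. We assume that it does.

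**Lemma 4.** With probability at least $K^{-C/\beta}$ over $g$,
$$\mathcal R(B_k+U_k)\le C\beta,\qquad\mathcal R\|\Pi T\tilde u\|^2\le C\kappa^2,\qquad\|\mathcal R\,\tilde u\tilde u^T\|\ge c .$$

*Proof.* The random contraction argument follows Ma et al. (2016). Define
$$\mathcal N(g)=\big\|\mathcal E[\langle g,\tilde u\rangle^2\tilde u\tilde u^T]\big\|^{1/2}.$$
Factor $\mathcal E(\tilde u\otimes\tilde u)(\tilde u\otimes\tilde u)^T=Z^TZ$, where $Z=(Z_1,\dots,Z_K)$ has blocks of size $K^2\times K$. Then $\mathcal N(g)=\|\sum_ig_iZ_i\|$, so $\mathcal N$ is a seminorm. Because $\|\tilde u\|^2\le1$ and $\mathcal E\tilde u\tilde u^T\preceq I$,
$$\sum_iZ_i^TZ_i=\mathcal E[\|\tilde u\|^2\tilde u\tilde u^T]\preceq I,$$
$$\Big\|\sum_iZ_iZ_i^T\Big\|=\sup_{\|M\|_F=1}\mathcal E\langle\tilde u,M\tilde u\rangle^2\le\sup_{\|M\|_F=1}\mathcal E\|M\tilde u\|^2\le1.$$
Under these two bounds, the matrix Gaussian series inequality (Tropp, 2012) states that
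$$\mathbb P\Big(\Big\|\sum_ig_iZ_i\Big\|\ge t\Big)\le(K^2+K)e^{-t^2/2}.$$
The same bound holds for the projection of $g$ onto a hyperplane, by rotating the basis and dropping one term.

Write $a_k'=\langle d',u\rangle$ with $d'\in V$ and $\|d'\|\le C$, and put $h=(I+S)^{1/2}d'$. Then $a_k'=\langle h,\tilde u\rangle$. By Lemma 3,
$$\|h\|^2=\|d'\|^2+r\tilde Ea_k'^2\le C,\qquad \mathcal N(h)^2\ge\mathcal Ea_k'^4/\|h\|^2\ge c.$$
Decompose $g=sh+g'$ with $g'\perp h$. The two parts are independent. With probability at least $K^{-C/\beta}$, both $s\ge\sqrt{\beta^{-1}\log K}$ and $\mathcal N(g')\le C\sqrt{\log K}$ hold.

Dividing $q$ by $s$ does not change $\mathcal R$. After this division,
$$q=a_k'\langle v,\tilde u\rangle+q',\qquad\mathcal Eq'^2\le C\beta,\qquad\mathcal Eq^2=\mathcal N(g/s)^2\ge c .$$
If $f$ is a sum of squares and $\mathcal E$ satisfies $f\le C$, it follows that
$$\mathcal Rf\le C\mathcal E[a_k'^2f]+C\beta.$$
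Lemma 3 now gives the first two claims. For the third,
$$\tfrac12\mathcal Eq^2\le\mathcal E\big[q\,a_k'\langle v,\tilde u\rangle\big]\le\big(\mathcal Ea_k'^2\big)^{1/2}\big(\mathcal E[q^2\langle v,\tilde u\rangle^2]\big)^{1/2},$$
so $\mathcal R\langle v,\tilde u\rangle^2\ge c$. ∎

**Completion of the proof.** Assume the conclusions of Lemma 4. By Cauchy–Schwarz for $\mathcal R$ and by (9),
$$\mathsf E(1-\mathcal Rb_u-\xi_k)^2\le\theta(N+3)+2\mathcal RB_k\le C\theta .$$
The integrand is at least $1/4$ wherever $\chi\ne1-\xi_k$. This proves the first claim in (5).

Let $\mu\ge c$ be the top eigenvalue of $\mathcal R\tilde u\tilde u^T$. We have $\nu\in V$, $\|\nu\|\le1$ and
$$\Pi\nu=\mu^{-1}\mathcal R[\langle v',\tilde u\rangle\Pi T\tilde u].$$
Hence $\|\Pi\nu\|\le C\kappa$. Together with (14), this gives the inequality of quadratic forms
$$\langle\nu,y\rangle^2\le C\kappa^2\|y\|^2+2\kappa^{-2}\|(I-R)a(y)\|^2. \tag{18}$$
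Applying it to $y-a_k(y)w_k$ proves (6).

Now apply (18) to $u-a_k'w_k$. Since $(I-R)(a-a_k'e_k)=(I-R)(a'-a_k'e_k)$ has squared norm at most $U_k$, we get
$$c\le\mu=\mathcal R\langle\nu,u\rangle^2\le C\langle\nu,w_k\rangle^2+C\kappa^2+C\beta/\kappa^2 .$$
So $|\langle\nu,w_k\rangle|\ge c$, and the sign is positive with probability $1/2$. The total success probability is at least $cK^{-C/\beta}/m$. ∎

### A.3 Proof of Proposition 6

Write $w=w_k$ and $\xi=\xi_k$. By (5), Assumption C and Cauchy–Schwarz,
$$\mathsf E\chi|\alpha_k|+\mathsf E\chi\alpha_k^2\le C\eta^3. \tag{19}$$

**Sampling.** Every integrand to be estimated below has a parameter in a set of polynomial radius and dimension at most $K^2$. It is bounded, and Lipschitz in that parameter, with constant $\mathrm{poly}\cdot(1+\|\alpha\|)^2$. Truncating at a large polynomial value of $\|\alpha\|$ has negligible effect, by Markov's inequality. Hoeffding's inequality on a net then shows that poly signals estimate all these expectations uniformly to within $\eta^6/4$, with probability $0.99$.

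**Step 1.** By (5), (19) and Assumption C, $\Gamma(\eta^{-2}ww^T)\le C\eta$. The minimization may therefore be restricted to $\operatorname{tr}Q\le C\eta^{-2}$, and the computed $Q$ has $\Gamma(Q)\le C\eta$. Since $1-\omega\le x^TQx$, we obtain
$$\|Q\|\le C\eta^{-2},\qquad\mathsf E|\omega-(1-\xi)|\le C\eta. \tag{20}$$

Compare $Q$ with $Q+\eta^3ww^T$, using $1-e^{-t}\ge t-t^2/2$. Near-optimality gives
$$\eta^3\,\mathsf E(1-\chi)\omega\alpha_k^2\le\eta^3\,\mathsf E\chi\alpha_k^2+C\eta^6 .$$
With (19), this shows that $\mathsf E\omega\alpha_k^2\le C\eta^3$. Moreover,
$$(\partial_k\omega)^2\le4(d_k^TQd_k)(x^TQx)\,\omega^2\le C\eta^{-2}\omega.$$
Hence
$$\mathsf E(\alpha_k\partial_k\omega)^2\le C\eta. \tag{21}$$

**Step 2.** By (5) and (19), $\mathcal C$ contains $w$ and a ball of radius $1/\mathrm{poly}$ around $\frac34w$. On $\mathcal C$, both the Hessian norm and the oscillation of $\Phi$ are at most $C\delta^{-2}$. Whenever the stopping condition fails, approximate linear optimization over $\mathcal C$ therefore gives a step that lowers $\Phi$ by $c\eta^2\delta^2$. So the descent stops in polynomial time.

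Let $v$ be its output and put $y=\langle v,x\rangle$. By Assumption A, (5) and Cauchy–Schwarz,
$$\frac1L\Big(\sum_{i\ne k}a_i(v)^2\Big)^{1/2}\le\mathsf E(1-\xi)|y|\le\mathsf E\chi|y|+C\sqrt\theta\le C\eta .$$
Then (6) gives $a_k(v)\langle\nu,w\rangle\ge c_0-C\kappa-C\eta/\kappa\ge c_0/2$. Since $0<\langle\nu,w\rangle\le1$, we have $a_k(v)\ge c_0/2$. By Proposition 1,
$$\mathsf E\,\xi\mathbf 1(|y|\le t)\le Ct^{1/3}\qquad(t>0). \tag{22}$$
Because $\log|y|\le\phi(y)\le\log(1+|y|)$ and $\mathsf Ey^2\le C$, it follows that $\mathsf E\xi\phi(y)^4\le C$. This bound does not depend on $\delta$.

The stopping condition with $v'=w$ yields
$$\mathsf E\,\omega\frac{y^2}{\delta^2+y^2}\le\mathsf E\,\omega\alpha_k\phi'(y)+2\eta .$$
We bound the right side using Assumption B, (20) and (21):
$$\begin{aligned}
a_k(v)\,\mathsf E\,\omega\alpha_k\phi'(y)&=\mathsf E\,\alpha_k\partial_k\big(\omega\phi(y)\big)-\mathsf E\,\phi(y)\alpha_k\partial_k\omega\\
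&\le C(\mathsf E\xi\omega^4)^{1/4}(\mathsf E\xi\phi(y)^4)^{1/4}+\|\xi\phi(y)\|_{\mathsf E}\|\alpha_k\partial_k\omega\|_{\mathsf E}\\
&\le C\eta^{1/4}.
\end{aligned}$$
Thus $\mathsf E\omega\mathbf 1(|y|>\delta)\le C\eta^{1/4}$, and (20) gives
$$\mathsf E(1-\xi)\mathbf 1(|y|>\delta)\le C\eta^{1/4}\le\gamma/2. \tag{23}$$

**Step 3.** By (22), the probability that some retained signal has $\alpha_k\ne0$ is at most $Cn_0p\delta^{1/3}\le0.01$. By (2) and (23), the event $\{\alpha_k=0,\ |y|\le\delta\}$ satisfies the hypothesis of (∗). So, with probability at least $0.98$, the retained signals span exactly $w^\perp$. ∎

### A.4 Proofs of the Theorem and Corollaries

**Proof of Theorem 1.** Transform the signals as in Proposition 3. A trial runs Algorithm 1, Algorithm 2 and the test, all on fresh signals. It is abandoned if a step is undefined or exceeds its time bound. An accepted vector is kept if it is not parallel to one already kept.

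By Proposition 4, almost surely every kept vector is a multiple of a row, whether or not (3) holds. If (3) holds and $J$ is nonempty, Propositions 4–6 show that a trial finds a new row with conditional probability at least $1/\mathrm{poly}$. After poly trials, all $K$ rows have been found with overall probability at least $0.99$.

If all rows are found, invert the matrix they form and undo the initial transformation. This gives $D^*$ up to the order and scale of its columns. Otherwise, report failure. ∎

**Proof of Corollary 1.** We use the one-row perturbation of Wang et al. (2019). Fix a unit vector $a$ with $a_k=0$. Let $D_t$ have $k$-th column $D_k^*$ and, for $j\ne k$, columns $(D_j^*-ta_jD_k^*)/n_j(t)$, where $n_j(t)$ is the norm of the numerator. Then
$$\mathbb E\|D_t^{-1}x\|_1=\mathbb E\big|\alpha_k+t\langle a,\alpha\rangle\big|+\sum_{j\ne k}n_j(t)\,\mathbb E|\alpha_j|,$$
and $\|D_t-D^*\|_F\ge|t|\sqrt{1-\mu^2}+o(t)$.

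Add the sharpness inequalities for $t$ and $-t$, and divide by $2|t|$. The first-order terms of the $n_j$ cancel, and dominated convergence gives
$$\mathbb E|\langle a,\alpha\rangle|\mathbf 1(\alpha_k=0)\ge\epsilon\sqrt{1-\mu^2}.$$
So Assumption A holds with $p=1$ and a constant depending only on $\epsilon$ and $\mu$. Apply Theorem 1. ∎

**Proof of Corollary 2.** Combine Proposition 2 with Theorem 1. ∎
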